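# Hardness of Quantitative Judgment Aggregation by Rounding and Parity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantitative judgment aggregation assigns scores to contestants so that score differences fit observed margins of victory. Zhang, Cheng, and Conitzer proved that for every fixed $0<p<1$, minimizing the $\ell_p$-loss over $n$ contestants is NP-hard to approximate within a factor of $1+c/n^2$, for some $c>0$ depending on $p$. We give a short proof. It drops the auxiliary contestants, the weights, and the integrality lemma of the original, and uses one application of Jensen's inequality and a parity check instead. It gives $c=2-2^p$, with all weights and margins equal to 1. Combined with Håstad's theorem on Max-Cut, it also gives hardness within a constant factor greater than 1 that depends on $p$.

## 1 Introduction

A *voting rule* combines several rankings into one. In *quantitative judgment aggregation* (QJA) [4], the inputs also say *by how much* one alternative is better than another. Zhang, Cheng, and Conitzer [13] apply this model to contests. Each race supplies margins between its participants, and the goal is to find scores whose differences match these margins, where an error of $t$ costs $|t|^p$.

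They show that the complexity of this problem changes at $p=1$. For $p\ge1$ the problem is convex, and existing regression algorithms solve it; we do not revisit that case. Their main technical result [13, Theorem 3] is that for $0<p<1$, approximating the optimum within a factor of $1+c/n^2$ is NP-hard.

Their proof is a reduction from Max-Cut that forces every score to be 0 or 1. It adds two anchor contestants, ties every other contestant to both anchors with a large weight, and holds the anchors apart with a still larger weight. A case analysis, supported by a separate calculus inequality, then shows that moving a score to the nearer anchor gains more than it loses. The later version by Xu, Zhang, Cheng, and Conitzer [12, Theorem 2] uses the same anchored reduction. We know of no other proof.

In this paper, we show that the scores need not be forced at all. We keep only the part of the reduction that encodes the edges. Given *any* scores, we add a common random shift, round down, and reduce modulo 2. The result is a cut whose expected loss is at most the loss of the original scores. This proves the full theorem, and the only hardness result it needs is the NP-hardness of Max-Cut.

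### 1.1 Motivating Examples

Three small examples, all with $p=1/2$, show the steps of the proof.

**Example 1.** Alice beats Bob by one minute in one race, and Bob beats Alice by one minute in another. Giving them equal scores costs $1+1=2$. Putting either of them one minute ahead costs only $0+\sqrt2$. Such a pair of races therefore rewards separating its two contestants, as an edge does in Max-Cut. This is the edge gadget of [13].

**Example 2.** Suppose Bob and Charlie also split two races in this way. The scores $(0,1,2)$ for Alice, Bob, and Charlie are optimal, so without anchors an optimal solution can take more than two values. However, its parities $(0,1,0)$ are equally good.

**Example 3.** In Example 1, the scores $(0.6,1.4)$ cost about $1.79$. Rounding them to the nearest integers creates a tie, which costs 2. If we instead add the same uniform number from $[0,1)$ to both and round down, they differ by 1 with probability $0.8$ and tie otherwise. The expected cost falls to about $1.53$.

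### 1.2 Additional Related Work

**Nonconvex $\ell_p$ minimization.** Ge, Jiang, and Ye [7] and Chen, Ge, Wang, and Ye [3] use the concavity of $t^p$ to prove strong NP-hardness of $\ell_p$ minimization and $\ell_p$-regularized regression for $p<1$. Those problems allow general linear forms, whereas QJA allows only differences of two variables.

**Threshold rounding.** Rounding all coordinates with one random threshold is a standard technique. It underlies the Lovász extension [10] and the dependent rounding of Bertsimas, Teo, and Vohra [1].

**Cuts from points on a circle.** If a score $x_v$ is placed on the unit circle at angle $\pi x_v$, our rounding splits the circle along a random diameter. This is the planar case of Goemans–Williamson rounding [8], and trying all diameters is a step in the heuristic of Burer, Monteiro, and Zhang [2]. Thus neither the gadget nor the rounding is new. Our contribution is the observation that this rounding does not increase the gadget's loss in expectation, which makes the rest of the earlier construction unnecessary.

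## 2 Quantitative Judgment Aggregation with $\ell_p$-Loss

We use the formulation of [13].

**Definition 1** ($\ell_p$-loss QJA)**.** Fix $p>0$. An instance has a set $V$ of $n$ contestants and a list of results $(a_i,b_i,y_i)$ with weights $w_i>0$, for $i=1,\dots,m$. The $i$-th result records that $a_i$ beat $b_i$ by the margin $y_i$. The task is to find $x\in\mathbb R^V$ minimizing the loss
$$L(x)=\sum_{i=1}^m w_i\,|x_{a_i}-x_{b_i}-y_i|^p .$$

To approximate the problem within a factor of $\alpha$ is to output a rational vector $x$ with $L(x)\le\alpha\cdot\mathrm{OPT}$, where $\mathrm{OPT}$ is the optimal loss over $\mathbb R^V$.

## 3 Computational Aspects of Quantitative Judgment Aggregation

We state the results here and prove them in Appendix A. Both are reductions from the following problem.

**Definition 2** (Max-Cut)**.** Given an unweighted graph $G=(V,E)$, find a set $S\subseteq V$ maximizing $\mathrm{cut}(S)$, the number of edges with exactly one endpoint in $S$.

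### 3.1 NP-hardness When $p<1$

Max-Cut is NP-hard on simple graphs [6]. From this fact we obtain Theorem 3 of [13], with an explicit constant and on a restricted class of instances.

**Theorem 1.** *Fix $0<p<1$ and let $c=2-2^p>0$. Approximating $\ell_p$-loss QJA within a factor of $1+c/n^2$ is NP-hard, even when all weights and margins equal 1.*

### 3.2 Constant-Factor Hardness When $p<1$

The anchors in [13] add $\Omega(n^2)$ to the loss of every solution, however few edges the graph has. Without them, the optimal loss is proportional to the number of edges, so a constant gap for Max-Cut carries over to QJA.

Håstad [9], using gadgets from [11], proved that for every constant $\rho>16/17$, it is NP-hard to find a cut of at least $\rho$ times the maximum size (see [5] for the removal of weights). We use this result only for the following corollary.

**Corollary 1.** *Fix $0<p<1$ and $0<\varepsilon<\dfrac{2-2^p}{17\,(2+2^p)}$. Approximating $\ell_p$-loss QJA within a factor of $1+\varepsilon$ is NP-hard, even when all weights and margins equal 1.*

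## References

[1] Dimitris Bertsimas, Chung-Piaw Teo, and Rakesh Vohra. On dependent randomized rounding algorithms. *Operations Research Letters*, 24(3):105–114, 1999.

[2] Samuel Burer, Renato D. C. Monteiro, and Yin Zhang. Rank-two relaxation heuristics for Max-Cut and other binary quadratic programs. *SIAM Journal on Optimization*, 12(2):503–521, 2002.

[3] Xiaojun Chen, Dongdong Ge, Zizhuo Wang, and Yinyu Ye. Complexity of unconstrained $L_2$-$L_p$ minimization. *Mathematical Programming*, 143:371–383, 2014.

[4] Vincent Conitzer, Rupert Freeman, Markus Brill, and Yuqian Li. Rules for choosing societal tradeoffs. In *Proceedings of the Thirtieth AAAI Conference on Artificial Intelligence*, pages 460–467, 2016.

[5] Pierluigi Crescenzi, Riccardo Silvestri, and Luca Trevisan. On weighted vs unweighted versions of combinatorial optimization problems. *Information and Computation*, 167(1):10–26, 2001.

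[6] Michael R. Garey, David S. Johnson, and Larry Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.

[7] Dongdong Ge, Xiaoye Jiang, and Yinyu Ye. A note on the complexity of $L_p$ minimization. *Mathematical Programming*, 129:285–299, 2011.

[8] Michel X. Goemans and David P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6):1115–1145, 1995.

[9] Johan Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.

[10] László Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[11] Luca Trevisan, Gregory B. Sorkin, Madhu Sudan, and David P. Williamson. Gadgets, approximation, and linear programming. *SIAM Journal on Computing*, 29(6):2074–2097, 2000.

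[12] Yixuan Even Xu, Hanrui Zhang, Yu Cheng, and Vincent Conitzer. Aggregating quantitative relative judgments: From social choice to ranking prediction. arXiv:2410.05550, 2024.

[13] Hanrui Zhang, Yu Cheng, and Vincent Conitzer. Quantitative judgment aggregation for evaluating contestants. Manuscript.

## A Omitted Proofs

*Proof of Theorem 1.* Let $G=(V,E)$ be a simple graph with $n$ vertices and maximum cut size $K$. The contestants are the vertices. For each edge $\{u,v\}$, create the results $(u,v,1)$ and $(v,u,1)$, each with weight 1. Then
$$L(x)=\sum_{\{u,v\}\in E} g(x_u-x_v),\qquad\text{where } g(t)=|t-1|^p+|t+1|^p .$$
Since $g(0)=2$ and $g(\pm1)=2^p=2-c$, the indicator vector of any $S\subseteq V$ satisfies
$$L(\mathbf 1_S)=2|E|-c\cdot\mathrm{cut}(S). \tag{1}$$
We show that no vector does better than the best indicator vector.

**Lemma 1.** *For every $x\in\mathbb R^V$, there is a set $S\subseteq V$ with $L(\mathbf 1_S)\le L(x)$. For rational $x$, such a set can be found in deterministic polynomial time.*

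*Proof.* Draw $\theta$ uniformly from $[0,1)$, and put
$$z_v=\lfloor x_v+\theta\rfloor,\qquad S=\{v: z_v\text{ is odd}\}.$$
Note that $\mathbb E[z_v]=x_v$. Fix an edge $\{u,v\}$, and let $d=x_u-x_v$ and $D=z_u-z_v$.

- *Rounding.* We have $\mathbb E[D]=d$. Also $|D-d|<1$, because $D-d$ is a difference of two fractional parts. So the integer $D$ lies in $I=[\lfloor d\rfloor,\lfloor d\rfloor+1]$. Neither $t-1$ nor $t+1$ changes sign on $I$, and $s\mapsto s^p$ is concave on $[0,\infty)$, so $g$ is concave on $I$. By Jensen's inequality, $\mathbb E[g(D)]\le g(d)$.

- *Parity.* If $S$ does not cut the edge, then $D$ is even, so both $|D\pm1|\ge1$ and $g(D)\ge2=g(0)$. If $S$ cuts the edge, then $D$ is odd, so $g(D)\ge(|D|+1)^p\ge2^p=g(\pm1)$.

Summing over the edges gives
$$\mathbb E[L(\mathbf 1_S)]\le\mathbb E[L(z)]\le L(x),$$
so some $\theta$ works. As $\theta$ increases through $[0,1)$, each $z_v$ changes at most once, on reaching $\theta=\lceil x_v\rceil-x_v$. By (1), it suffices to try these $n$ values and $\theta=0$, and to keep the largest cut. □

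By (1) and Lemma 1,
$$\mathrm{OPT}=2|E|-cK<n^2. \tag{2}$$
Suppose $L(x)\le(1+c/n^2)\,\mathrm{OPT}$, and let $S$ be the set that Lemma 1 finds. Then
$$c\,\bigl(K-\mathrm{cut}(S)\bigr)=L(\mathbf 1_S)-\mathrm{OPT}\le\frac{c}{n^2}\,\mathrm{OPT}<c .$$
Cut sizes are integers, so $S$ is a maximum cut. □

*Remark.* Neither the reduction nor the recovery of $S$ evaluates a $p$-th power, so $p$ may be any real number in $(0,1)$. Equation (2) also gives the gap form of the theorem. For an integer $0\le k\le|E|$, let $T=2|E|-ck$. If $K\ge k$, then $\mathrm{OPT}\le T$. Otherwise, $\mathrm{OPT}\ge T+c>(1+c/n^2)\,T$.

*Proof of Corollary 1.* Use the same instance. A uniformly random set cuts half the edges in expectation, so $|E|\le2K$. By (2), $\mathrm{OPT}\le(4-c)K=(2+2^p)K$. If $L(x)\le(1+\varepsilon)\,\mathrm{OPT}$, then the set $S$ from Lemma 1 satisfies
$$c\,\bigl(K-\mathrm{cut}(S)\bigr)\le\varepsilon\cdot\mathrm{OPT}\le\varepsilon\,(2+2^p)K .$$
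Hence $\mathrm{cut}(S)\ge\rho K$ for the constant $\rho=1-\varepsilon(2+2^p)/c>16/17$. Finding such a cut is NP-hard by Håstad's theorem. □
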